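# The Effect of Bagging on Variance, Bias, and Mean Squared Error: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Bagging replaces a statistic by its average over resamples of size $M$ from a sample of size $N$. Buja and Stuetzle determined its effect, to order $N^{-2}$, on the variance, squared bias and mean squared error of any finite sum of U-statistics. We give a short, self-contained proof of their theorem. The main points are these:

- The raw and the bagged statistic are two values of one polynomial. Bagging moves its argument to $1/M$, starting from $0$ for sampling *with* replacement and from $1/N$ for sampling *without*.
- The length of this step is $g/N$, where $g$ is the parameter of Buja and Stuetzle. This explains why the two sampling modes are equivalent.
- If the statistics are subtracted before variances are taken, a first order covariance formula suffices.
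- The error bounds hold for all resample sizes, with no restriction on $g$.
- The original variance constant needs an extra factor $J-2$ in terms of order $J\ge4$.

## 1 Introduction

Breiman (1996) proposed bagging as a way to stabilize prediction rules. Friedman and Hall (2007) and Chen and Hall (2003) analyzed it for smooth estimators, and Bühlmann and Yu (2002) for discontinuous ones. Buja and Stuetzle (2000, 2006) treated finite sums of U-statistics. They showed that, to second order, the change in variance is linear and the change in squared bias is quadratic in a single parameter $g$, whether one resamples with or without replacement.

Their proof expands the covariance of two raw terms to order $N^{-2}$ and computes mixed moments of multinomial and hypergeometric weights. It then repeats the expansion with these weights and subtracts. A further count gives the bias. We know of no other proof of the general statement. Among later exact results, Mihelich *et al.* (2019) work out the case of the sample variance, and Su *et al.* (2026) treat the variance under sampling without replacement.

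The proof in this note needs no moments of weights and no second order expansion of a covariance. It consists of Section 2 and the appendix, and it handles all orders and both sampling modes together.

The ingredients are classical, and we prove them here. Sorting index tuples by their ties goes back to Hoeffding (1948), as does the covariance formula of Section A1. Schäfer (2024, Theorem 4.4) uses the same sorting to describe resampling with replacement for moment polynomials. Treating the reciprocal sample size as a variable is the idea behind the jackknife of Quenouille (1956). Our contribution is to place the raw and the bagged statistic on one polynomial and to deduce the theorem from its difference quotient.

All comparisons with Buja and Stuetzle refer to their 2000 report. We have not checked whether the two slips noted in Section 3 remain in the journal version.

## 2 Resampling as Evaluation of a Polynomial

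Let $X, Y, X_1, X_2,\ldots$ be i.i.d. with distribution $F$. Fix $K\ge2$, let $N\ge K$, and consider

$$U=U(X_1,\ldots,X_N)=\sum_{J=1}^K\frac1{N^J}\sum_{\nu_1,\ldots,\nu_J=1}^N B^J_{X_{\nu_1},\ldots,X_{\nu_J}}\,,$$

where $B^J$ is a symmetric function of $J$ arguments, possibly zero. Such sums include tied indices and are also called V-statistics. Like Buja and Stuetzle, we assume that every summand has a finite second moment.

The bagged statistic $U^{bag}$ is the conditional mean, given the data, of $U$ evaluated on a resample of size $M\ge1$. Without replacement, $M\le N$. Put

$$g=\frac NM\quad\text{(with)},\qquad g=\frac NM-1\quad\text{(w/o)}.$$

We first merge all orders into one kernel, which need not be symmetric:

$$h(x_1,\ldots,x_K)=\sum_{J=1}^K B^J_{x_1,\ldots,x_J}\,.$$

Then $U(x_1,\ldots,x_M)$ is the average of $h(x_\nu)=h(x_{\nu_1},\ldots,x_{\nu_K})$ over $\nu\in\{1,\ldots,M\}^K$. For a function $f$ of $K$ arguments, write $\mathbf E f=\mathbf E f(X_1,\ldots,X_K)$. The parameter being estimated is $U(F)=\mathbf E h$.

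The *pattern* $p$ of a tuple $\nu$ is obtained by replacing each entry with the position where it first occurs. Thus $(7,7,4,7)$ has pattern $(1,1,3,1)$. If $p$ has $d$ distinct entries, the fraction of tuples with pattern $p$ is

$$\frac{M(M-1)\cdots(M-d+1)}{M^K}=w_p(1/M),\qquad\text{where}\quad w_p(s)=s^{K-d}\prod_{i=1}^{d-1}(1-is).$$

Define a kernel that depends polynomially on $s$:

$$H_s(x)=\sum_p w_p(s)\,h(x_p)=\sum_{k=0}^{K-1}s^k\,h_k(x).$$

The coefficients $h_k$ involve neither $M$ nor $N$. Modulo $s^2$, the pattern with $d=K$ has weight $1-\binom K2s$, each pattern with $d=K-1$ has weight $s$, and the others have weight $0$. Hence

$$h_0=h,\qquad h_1=\sum_{i<j}\,(h^{ij}-h),\tag{1}$$

where $h^{ij}$ is $h$ with $x_j$ replaced by $x_i$.

Now let $Z_1,Z_2,\ldots$ be an exchangeable sequence of length at least $\max(M,K)$. If $\nu$ has pattern $p$, then $Z_\nu$ and $Z_p$ have the same distribution. Averaging over $\nu$ gives

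$$\mathbf E\,U(Z_1,\ldots,Z_M)=\mathbf E\,H_{1/M}(Z_1,\ldots,Z_K).\tag{2}$$

Taking $Z_i=X_i$ and $M=N$ gives $\mathbf E\,U=\mathbf E H_{1/N}$.

Next hold the data fixed, and let the $Z_i$ be either independent draws from the data or a uniformly random permutation of them. Then (2) reads $U^{bag}=\langle H_{1/M}\rangle$, where

$$\langle f\rangle=\text{average of }f(X_\nu)\text{ over }
\begin{cases}\text{all }\nu\in\{1,\ldots,N\}^K&\text{(with)},\\ \text{those }\nu\text{ with distinct entries}&\text{(w/o)}.\end{cases}$$

The raw statistic has the same form. With replacement, $U=\langle h\rangle=\langle H_0\rangle$ by definition. Without replacement, bagging with $M=N$ changes nothing, so $U=\langle H_{1/N}\rangle$. We have shown:

**Proposition 1:** *Let $s=1/M$. Let $r=0$ for sampling with replacement and $r=1/N$ for sampling without. Then*

$$U^{bag}=\langle H_s\rangle,\qquad U=\langle H_r\rangle,\qquad s-r=\frac gN,\qquad \mathbf E\,U=\mathbf E H_{1/N}\,.$$

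To leading order, therefore, bagging adds $(g/N)\langle h_1\rangle$ to $U$.

**Notation:** Omitted arguments of $B^J$ are integrated out independently under $F$. For example, $B^J_{x,x}=\mathbf E\,B^J_{x,x,X_3,\ldots,X_J}$. Constants in $O(\cdot)$ depend only on $K$, the kernels and $F$.

## 3 Variance

The change in variance comes from the covariance between $U$ and the added term.

**Proposition 2:** *For both sampling modes and all resample sizes,*

$$\mathrm{Var}(U^{bag})-\mathrm{Var}(U)=\frac{2g\,T_{\rm Var}}{N^2}+O\!\left(\frac{g(1+g)}{N^3}\right),$$

*where $T_{\rm Var}=\mathrm{Cov}(\psi(X),\phi(X))$ and*

$$\psi(x)=\sum_{J=1}^K J\,B^J_x,\qquad
\phi(x)=\sum_{J=2}^K\binom J2\Big(B^J_{x,x}+(J-2)\,\mathbf E\,B^J_{x,Y,Y}-J\,B^J_x\Big).$$

*The middle term is absent for $J=2$. In particular, if $U$ has only the terms $A=B^1$ and $B=B^2$, then*

$$T_{\rm Var}=\mathrm{Cov}(A_X+2B_X,\;B_{X,X}-2B_X).$$

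Sections A1–A3 of the appendix contain the proof. Buja and Stuetzle assume that $g$ stays away from $0$ and $\infty$. In that case the remainders here and below are their $O(N^{-3})$.

The constant differs from the printed one in two places. First, their Proposition 2 has $B_{X,X}-B_X$ in place of $B_{X,X}-2B_X$. This is a misprint, since their appendix and their example use the latter. Second, the general formula in their Section A4 lacks the factor $J-2$, which matters only for $J\ge4$. Section 8 confirms by direct calculation that the factor is needed.

## 4 Bias

Bias is measured from $U(F)$. The mean of $h_1$ governs both the bias of $U$ and the shift caused by bagging.

**Proposition 3:** *For both sampling modes and all resample sizes,*

$$\mathrm{Bias}^2(U^{bag})-\mathrm{Bias}^2(U)=\frac{(g^2+2g)\,T_{\rm Bias}}{N^2}+O\!\left(\frac{g(1+g)^2}{N^3}\right),$$

*where*

$$T_{\rm Bias}=\left(\sum_{J=2}^K\binom J2\big(\mathbf E\,B^J_{X,X}-\mathbf E\,B^J_X\big)\right)^2 .$$

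This is proved in Sections A2 and A3. Since $T_{\rm Bias}\ge0$, bagging never lowers the squared bias to second order.

## 5 Mean Squared Error

Adding Propositions 2 and 3 completes the theorem of Buja and Stuetzle.

**Proposition 4:** *For both sampling modes and all resample sizes,*

$$MSE(U^{bag})-MSE(U)=\frac{T_{\rm Bias}\,g^2+2\,(T_{\rm Var}+T_{\rm Bias})\,g}{N^2}+O\!\left(\frac{g(1+g)^2}{N^3}\right).$$

## 6 Comparison of the Two Sampling Modes

The leading terms above depend on the resampling scheme only through $g$. For bounded $g$, the two modes therefore have the same variance, squared bias and MSE up to $O(N^{-3})$ whenever

$$\frac1{M_{with}}-0=\frac1{M_{w/o}}-\frac1N\,.$$

In terms of Proposition 1, this says that the two steps $s-r$ are equally long. The familiar instance is $M_{with}=N$, $M_{w/o}=N/2$.

The bounds remain informative as $g\to0$. Leaving out one observation, for instance, has $g=1/(N-1)$ and changes the variance by $2T_{\rm Var}N^{-3}+O(N^{-4})$.

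## 7 Choice of Resample Size

The rule of Buja and Stuetzle for choosing $M$ follows from the quadratic in Proposition 4.

**Corollary 5:** *The leading term of the MSE difference is negative for some $g>0$ iff $T_{\rm Var}+T_{\rm Bias}<0$. Suppose that this holds and that $T_{\rm Bias}>0$, and put*

$$g^{opt}=-\frac{T_{\rm Var}}{T_{\rm Bias}}-1 .$$

*Then the term is negative exactly for $0<g<2g^{opt}$ and is smallest at $g^{opt}$. In particular, $g=1$ gives a gain iff $T_{\rm Var}/T_{\rm Bias}<-3/2$, and the largest gain iff this ratio equals $-2$.*

## 8 An Example

The following example tests the factor $J-2$ and is not part of the proof. Let $X$ be normal with mean $1$ and variance $1$, and let $U=\bar X^4$. The only kernel is $B^4=x_1x_2x_3x_4$. We have $B^4_x=x$, $B^4_{x,x}=x^2$ and $\mathbf E\,B^4_{x,Y,Y}=2x$, so

$$T_{\rm Var}=\mathrm{Cov}(4X,\,6X^2)=48.$$

Without the factor $J-2$ one would obtain $\mathrm{Cov}(4X,\,6X^2-12X)=0$.

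For a direct check, resample with replacement and $M=N$. If $m_k$ denotes the $k$th central sample moment, the binomial theorem gives

$$U^{bag}-U=\frac{6\bar X^2m_2}{N}+\frac{4\bar Xm_3}{N^2}+\frac{3(N-1)m_2^2+m_4}{N^3}\,.$$

This difference has variance $O(N^{-3})$. By normality the $m_k$ are independent of $\bar X$, with $\mathbf E\,m_2=1-1/N$ and $\mathbf E\,m_3=0$. Also $\mathrm{Cov}(\bar X^4,\bar X^2)=8/N+O(N^{-2})$. Hence

$$\mathrm{Var}(U^{bag})-\mathrm{Var}(U)=2\,\mathrm{Cov}(U,\,U^{bag}-U)+O(N^{-3})=\frac{2\cdot48}{N^2}+O(N^{-3}),$$

in agreement with Proposition 2.

## 9 Conclusions

For sums of U-statistics, bagging is a step of length $g/N$ along a polynomial, and the main features of the theorem can be traced to this fact. The variance effect is the step times a covariance of order $1/N$, so it is linear in $g$ and of order $N^{-2}$. Plug-in estimation has already moved the expectation by a step of length $1/N$. Bagging therefore multiplies the leading bias by $1+g$, which produces the factor $(1+g)^2-1$. To this order, the sampling mode matters only through the point where the step begins.

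## Appendix

Propositions 2 and 3 follow from Proposition 1 in three steps.

### A1. Covariance to First Order

For a function $f$ of $K$ arguments, put

$$\dot f(x)=\sum_{i=1}^K\mathbf E\,[\,f(X_1,\ldots,X_K)\mid X_i=x\,].$$

Let $a$ and $b$ be any of the kernels $h_k$. We claim that, in both sampling modes,

$$\mathrm{Cov}(\langle a\rangle,\langle b\rangle)=\frac1N\,\mathrm{Cov}\big(\dot a(X),\dot b(X)\big)+O(N^{-2}).\tag{3}$$

The left side is the average of $\mathrm{Cov}(a(X_\mu),b(X_\nu))$ over $N^{2K}(1+O(1/N))$ pairs $(\mu,\nu)$. These covariances are uniformly bounded by the moment assumption, and they vanish unless $\mu$ and $\nu$ share an index. Only $O(N^{2K-2})$ pairs contain at most $2K-2$ distinct indices, so these contribute $O(N^{-2})$.

In each remaining pair, the sole coincidence among the $2K$ indices is $\mu_i=\nu_j$ for one $(i,j)$. Conditioning on the shared observation shows that the covariance is then that of the $i$th summand of $\dot a(X)$ with the $j$th summand of $\dot b(X)$. For each $(i,j)$, and in either mode, the number of such pairs is

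$$N(N-1)\cdots(N-2K+2)=N^{2K-1}(1+O(1/N)).$$

Summing over $(i,j)$ gives (3).

### A2. Difference Between Bagged and Raw Statistics

By Proposition 1,

$$U=\langle h_0\rangle+\sum_{k\ge1}r^k\langle h_k\rangle,\qquad
U^{bag}=U+\frac gN\,D,\qquad
D=\langle h_1\rangle+\sum_{k\ge2}c_k\langle h_k\rangle,$$

where $c_k=s^{k-1}+s^{k-2}r+\cdots+r^{k-1}$. Put $\varepsilon=(1+g)/N$. In both modes $0\le r\le s\le\varepsilon$ and $1/N\le\varepsilon\le2$. All coefficients in the two finite sums are therefore $O(\varepsilon)$.

*Variance.* Let $T=\mathrm{Cov}(\dot h_0(X),\dot h_1(X))$. By (3) and bilinearity,

$$\mathrm{Cov}(U,D)=\frac{T+O(\varepsilon)}N,\qquad \mathrm{Var}(D)=O(1/N).$$

Hence

$$\mathrm{Var}(U^{bag})-\mathrm{Var}(U)=\frac{2g}N\,\mathrm{Cov}(U,D)+\frac{g^2}{N^2}\,\mathrm{Var}(D)=\frac{2g\,T}{N^2}+O\!\left(\frac{g\,\varepsilon}{N^2}\right).$$

*Bias.* Let $\beta=\mathbf E h_1$. Proposition 1 gives

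$$\mathrm{Bias}(U)=\mathbf E H_{1/N}-\mathbf E h_0=\frac{\beta+O(1/N)}N .$$

Tuples with ties make up a fraction $O(1/N)$ of those averaged in $\langle h_1\rangle$, so $\mathbf E D=\beta+O(\varepsilon)$. Hence

$$\mathrm{Bias}^2(U^{bag})-\mathrm{Bias}^2(U)=\frac{2g}N\,\mathrm{Bias}(U)\,\mathbf E D+\frac{g^2}{N^2}\,(\mathbf E D)^2=\frac{g^2+2g}{N^2}\,\big(\beta^2+O(\varepsilon)\big).$$

These are Propositions 2 and 3, with constants $T$ and $\beta^2$.

### A3. The Constants

It remains to express $T$ and $\beta$ through the $B^J$. By (1) and linearity we may take one kernel $B=B^J$ at a time. Additive constants in $\dot h_0$ and $\dot h_1$ do not affect $T$ and are dropped.

The contribution of $B$ to $\dot h_0(x)$ is $JB_x$. Its contribution to $h_1$ is the sum of $B^{ij}-B$ over the $\binom J2$ pairs $i<j\le J$, because $B$ does not involve $x_j$ for $j>J$. In $B^{ij}$ one variable occurs twice and $J-2$ variables occur once. By symmetry of $B$, each pair therefore contributes

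$$B_{x,x}+(J-2)\,\mathbf E\,B_{x,Y,Y}-JB_x\quad\text{to }\dot h_1(x),\qquad\quad
\mathbf E\,B_{X,X}-\mathbf E\,B_X\quad\text{to }\beta .$$

Summing over $J$ gives $\dot h_0=\psi$ and $\dot h_1=\phi$ up to constants. Thus $T=T_{\rm Var}$ and $\beta^2=T_{\rm Bias}$. $\blacksquare$
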